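# Decoupling Nominal Risk from the Wasserstein Penalty by Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributionally robust PAC-Bayesian certificate of Herceg and Antunes, one closed-loop map determines both the nominal risk and the type-1 Wasserstein penalty. We ask whether the two can come from different controllers. Let $h$ be the optimal root-mean-square loss under white Gaussian noise and $\gamma$ the optimal $\mathcal H_\infty$ gain. For stagewise costs, we construct one nonlinear controller whose robust risk is at most $(1+o(1))(h+\sqrt2\,\gamma\rho)$ at every radius $\rho$. The error term is explicit and vanishes over long horizons. The constant $\sqrt2$ is optimal, already for scalar plants. For linear controllers, randomized or not, no universal constant exists. For arbitrary weights we obtain $h+O(\gamma(\rho+\sqrt{\log T}))$, where $T$ is the horizon, with no dependence on the state dimension.

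## I. INTRODUCTION

A controller deployed outside its training environment needs a guarantee that survives a change in the disturbance distribution. Herceg and Antunes [1] give one for the loss $\|Mw\|$, where $M$ is the weighted closed-loop map of System Level Synthesis (SLS) [2]. Apart from a sampling term, their certificate over a type-1 Wasserstein ball is the nominal risk plus $\rho\|M\|$. The designer must therefore compromise between the LQG controller, which attains $h$, and the $\mathcal H_\infty$ controller, which attains $\gamma$. We ask whether this compromise is imposed by the plant or by linearity.

The closest linear result is the joint norm approximation of Kaftal, Larson and Weiss [3], as refined by Foias, Frazho and Li (see [4]). For each $\delta>1$, it gives a feasible $M$ with $\|M\|\le\delta\gamma$ and $\|M\|_F\le\delta h/\sqrt{\delta^2-1}$. The resulting certificate exceeds $h$ by order $h^{1/3}(\gamma\rho)^{2/3}$ when $\gamma\rho\le h$. It also shows that linear controllers come within a bounded factor of $h+\gamma\rho$. Our subject is thus the *excess* over $h$, which is the price of robustness. Lee et al. [5] bound a related trade-off, for causal adversaries, in terms of controllability Gramians.

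For squared losses and type-2 balls, the optimal radius-dependent controller can be computed [6], and it is affine for elliptical centers [7]. The price-of-robustness estimate of Martin and Belgioioso [8, Prop. 2] reads $h+h\rho$ in our normalization, and its coefficient $h$ typically grows like $\sqrt T$. A type-1 ball poses an additional difficulty. It contains mixtures of perturbations of all sizes, so a controller cannot be tuned to one perturbation size.

We split the disturbance between two SLS controllers, as Yu and Ho [9] do with static saturations. Our filter is a matrix version of the analytic cut-off functions used in Hardy space interpolation [10]. Its gain adaptation is in the spirit of funnel control [11].

**Contributions:** First, we show that the nominal risk of one linear controller can be combined with $\sqrt2$ times the penalty of another. For type-2 balls this holds with no error term (Theorem 1). For type-1 balls, one nonlinear controller achieves it at all radii up to a vanishing relative error (Theorem 2). Second, we give a dimension-free version for arbitrary weights (Theorem 3). Third, we prove that $\sqrt2$ is optimal and that nonlinearity is necessary (Theorem 4).

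Section II formulates the problem and Section III develops the splitting. Section IV treats arbitrary weights and general lower bounds. Section V gives the extremal examples.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $M_t$ is the block column of $M$ at time $t$. For a set of times $J$, the symbols $M_J$ and $w_J$ denote restrictions to $J$. A *window* is an interval of times.

## II. Problem formulation

### A. System and closed-loop maps

Consider
$$x_0=w_0,\qquad x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad 0\le t<T,$$
with $x_t\in\mathbb R^{n_x}$. This is the system of [1] with the disturbance index shifted by one. For weights $Q_c\succeq0$ and $R_c\succ0$ on the stacked trajectories, the loss is $\ell=\|y\|$, where
$$y=(Q_c^{1/2}x,\;R_c^{1/2}u)=M^0w+Fu,\qquad F=[F_0\ \cdots\ F_{T-1}].\tag{1}$$

Let $\mathcal K$ be the class of controllers in which $u_t$ is a Borel function of $x_0,\dots,x_t$, or equivalently of $w_0,\dots,w_t$. The linear ones form $\mathcal K_{\rm lin}$. Their closed-loop maps form
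$$\mathcal M=\{M^0+F\Phi:\ \Phi\text{ block lower triangular}\}.$$
Set
$$h=\min_{M\in\mathcal M}\|M\|_F,\qquad \gamma=\min_{M\in\mathcal M}\|M\|,$$
and assume $\gamma>0$. The minimizer for $h$ is the LQG map $H$.

We say that $M$ has *order at most* $n$ if $n\ge n_x$ and $\operatorname{rank}(M_{\ge t}^\top M_{<t})\le n$ for all $t$. If the weights are stagewise, that is, block diagonal in time, then $H$ has order at most $n_x$. Indeed, $H$ then comes from a state feedback. The output caused by $w_{\ge t}$ vanishes before time $t$, and $w_{<t}$ affects the remaining output only through $x_t$.

Let $M,N\in\mathcal M$ have input responses $\Phi^M,\Phi^N$. Suppose $w=z+r$, where each $z_t$ is a Borel function of $w_0,\dots,w_t$. Then $u=\Phi^Mz+\Phi^Nr$ defines a controller in $\mathcal K$, with
$$y=Mz+Nr.\tag{2}$$

### B. Probability and distributional robustness

The training distribution is $\mathcal D=\mathcal N(0,I)$, and covariance $\sigma^2I$ reduces to it by scaling. As in [1], the robust risk is
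$$R_\rho(K)=\sup_{W_1(\mathcal D',\mathcal D)\le\rho}\mathbb E_{w\sim\mathcal D'}\,\ell(K,w).$$

We use two facts about $\xi\sim\mathcal D$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(\xi)\le\operatorname{Lip}(f)^2$. By [12, Lemma 1], for $W\succeq0$ and $q>0$, each of the two inequalities
$$-2\|W\|_F\sqrt q\ \le\ \xi^\top W\xi-\operatorname{tr}W\ \le\ 2\|W\|_F\sqrt q+2\|W\|q\tag{3}$$
fails with probability at most $e^{-q}$. Since $\|W\|_F^2\le\|W\|\operatorname{tr}W$, the second implies, for every $\varepsilon>0$,
$$\xi^\top W\xi\le(1+\varepsilon)\operatorname{tr}W+(2+1/\varepsilon)\|W\|q.\tag{4}$$

**Proposition 1 (Pathwise certificate).** Suppose $\mathcal D(\mathcal G)\ge1/2$ and $\ell(K,\xi+v)\le\beta+\lambda\|v\|$ for all $\xi\in\mathcal G$ and all $v$. Then $R_\rho(K)\le\beta+\lambda(1+\rho)$.

*Proof.* We have $\ell\le\beta+\lambda d$, where $d=\operatorname{dist}(\cdot,\mathcal G)$ is 1-Lipschitz. Under $\mathcal D$, Cauchy–Schwarz gives $(\mathbb Ed)^2\le\frac12\mathbb Ed^2$, so $(\mathbb Ed)^2\le\operatorname{Var}d\le1$. Moving to $\mathcal D'$ increases $\mathbb Ed$ by at most $\rho$. ∎

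### C. Problem statement

We seek the smallest constant $c$ such that, for every plant, one controller achieves $R_\rho\le h+c\gamma\rho$ at all radii, up to lower-order terms. The Gibbs risk $\mathbb E_{K\sim Q}R_\rho(K)$ of [1] is an average over controllers. Our lower bounds therefore also hold for every posterior $Q$ on the class in question.

## III. Causal splitting of the disturbance

### A. The splitting filter

Fix $M\in\mathcal M$, a gain $\eta>0$ and a window $J=\{t_0,\dots,t_1\}$. Starting from a memory $b_{t_0-1}$, the filter computes
$$z_t=\big(I+\tfrac\eta2M_t^\top M_t\big)^{-1}\big(w_t-\eta M_t^\top b_{t-1}\big),\qquad b_t=b_{t-1}+M_tz_t,\qquad r_t=w_t-z_t.\tag{5}$$
Then $r_t=\frac\eta2M_t^\top(b_{t-1}+b_t)$. Expanding $\|z_t+r_t\|^2$ gives the energy identity
$$\|r_t\|^2+\eta\big(\|b_t\|^2-\|b_{t-1}\|^2\big)=\|w_t\|^2-\|z_t\|^2.\tag{6}$$

Let $L$ be the block lower triangular part of $M_J^\top M_J$, with the diagonal blocks halved, and put $G=(I+\eta L)^{-1}$. Then
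$$z_J=G\big(w_J-\eta M_J^\top b_{t_0-1}\big).$$
Summing (6) with zero initial memory shows that
$$\|G\|\le1,\qquad\|I-G\|\le1,\qquad\|M_JG\|^2\le1/\eta.\tag{7}$$

**Proposition 2 (Window inequality).** Let $\mathcal V$ be a subspace of dimension at most $m$. There is a matrix $0\preceq W\preceq2I$, depending only on $(M,J,\eta,\mathcal V)$, with $\operatorname{tr}W\le\eta\|M_J\|_F^2+2m$ and the following property. Whenever $M_J^\top b_{t_0-1}\in\mathcal V$ and $w=\xi+v$,
$$\|r_J\|^2+\eta\big(\|b_{t_1}\|^2-\|b_{t_0-1}\|^2\big)\le\xi_J^\top W\xi_J+2\|v_J\|^2.\tag{8}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $(G\mathcal V)^\perp$, so that $\|z_J\|\ge\|\Pi Gw_J\|$. Put $P=I-G^\top G$ and $P'=I-G^\top\Pi G$. By (6), the left side of (8) is at most $w_J^\top P'w_J$. Moreover, $0\preceq P\preceq P'\preceq I$ and $\operatorname{rank}(P'-P)\le m$.

Let $\varphi(p)=2p/(2-p)$. For $p\in(0,1]$ we have $1/\varphi(p)+1/2=1/p$, so Cauchy–Schwarz gives $p(s+s')^2\le\varphi(p)s^2+2s'^2$ for all real $s,s'$. Applying this in an eigenbasis of $P'$ proves (8) with $W=\varphi(P')$.

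The function $\varphi$ increases from $0$ to $2$ on $[0,1]$. Eigenvalue interlacing therefore gives $\operatorname{tr}W\le\operatorname{tr}\varphi(P)+2m$. Finally,
$$\varphi(p)\le2\operatorname{artanh}\frac p{2-p}=-\log(1-p),$$
and $G$ is block triangular. Hence
$$\operatorname{tr}\varphi(P)\le-\log\det(G^\top G)=2\sum_{t\in J}\log\det\big(I+\tfrac\eta2M_t^\top M_t\big)\le\eta\|M_J\|_F^2.\qquad∎$$

### B. A linear controller for a type-2 ball

When the size of the perturbation is known, a fixed gain suffices.

**Theorem 1 (Type-2 bound).** Let $\mathcal D_0$ be any distribution with $\mathbb E\xi\xi^\top\preceq I$. For all $M,N\in\mathcal M$ and $\rho>0$, there is $M'\in\mathcal M$ such that
$$\sup_{W_2(\mathcal D',\mathcal D_0)\le\rho}\big(\mathbb E_{\mathcal D'}\|M'w\|^2\big)^{1/2}\le\|M\|_F+\sqrt2\,\|N\|\rho.$$
In particular, the optimal robust root-mean-square loss is at most $h+\sqrt2\gamma\rho$.

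*Proof.* Run the filter on the whole horizon from zero memory. By (2), the closed-loop map is $M'=MG+N(I-G)\in\mathcal M$. Cauchy–Schwarz gives
$$\|M'w\|^2\le(1/\eta+\|N\|^2)\,(\eta\|Mz\|^2+\|r\|^2).$$
Couple $w=\xi+v$ with $\xi\sim\mathcal D_0$ and $\mathbb E\|v\|^2\le\rho^2$. By Proposition 2 with $m=0$, the last factor has mean at most $\eta\|M\|_F^2+2\rho^2$. Choose $\eta=\sqrt2\rho/(\|N\|\|M\|_F)$. ∎

### C. One controller for all type-1 balls

We now adapt the gain to the observed disturbance.

**Theorem 2 (Decoupling).** Let $M,N\in\mathcal M$, where $M$ has order at most $n$. Suppose that
$$\varepsilon:=\left(\frac{24\,(n+\log(T+2))\,\|N\|^2}{\|M\|_F^2}\right)^{1/5}\le\frac14.$$
Then there is a controller $K\in\mathcal K$ such that, for all $\rho\ge0$,
$$R_\rho(K)\le(1+2\varepsilon)\big(\|M\|_F+\sqrt2\,\|N\|\rho\big).$$
In particular, for stagewise weights one may take $n=n_x$, $\|M\|_F=h$ and $\|N\|=\gamma$.

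*Proof.* The idea is to raise the gain whenever $\|b_t\|^2$ runs ahead of its nominal budget, and to lower it when it falls back. Each change costs a little, but each increase certifies a much larger amount of perturbation energy.

Scale the loss so that $\|N\|=1$, and write $\bar h=\|M\|_F$. Define
$$\Lambda=\frac{18(n+\log(T+2))}{\varepsilon}=\tfrac34\varepsilon^4\bar h^2,\qquad\eta_k=\varepsilon(1+\varepsilon)^k.$$
Define thresholds by $\tau_{-1}=-\infty$, $\tau_0=0$ and $\tau_{k+1}=\tau_k+\Lambda/(\varepsilon\eta_k)$. Then
$$\sup_k\tau_k=\Lambda(1+\varepsilon)/\varepsilon^3\le\varepsilon\bar h^2.$$

*Step 1: the controller.* Start at level $k=0$ with $b_{-1}=0$ and excess $e_{-1}=0$. At time $t$, let $\tilde z_t$ be the output of (5) with gain $\eta_k$. For $\theta\in[0,1]$, put $z_t=\theta\tilde z_t$, $b_t=b_{t-1}+M_tz_t$ and
$$e_t=e_{t-1}+\|b_t\|^2-\|b_{t-1}\|^2-\theta(1+\varepsilon)\|M_t\|_F^2.$$
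If some $\theta$ makes $e_t$ equal to $\tau_{k-1}$ or $\tau_{k+1}$, use the smallest such $\theta$. The current *epoch* then ends, and the level moves to $k-1$ or $k+1$ accordingly. Otherwise use $\theta=1$. The input is given by (2) with $r=w-z$.

By continuity in $\theta$, the excess stays in $(\tau_{k-1},\tau_{k+1})$, where $k$ is the current level. Each epoch at level $k$ starts with excess $\tau_k$. Since $b_T=Mz$, setting $D=\max(-e_T,0)$ gives
$$\|Mz\|^2\le e_T+(1+\varepsilon)\bar h^2\le(1+2\varepsilon)\bar h^2-D.\tag{9}$$

*Step 2: a typical set.* For each window $J=\{t_0,\dots,t_1\}$ and each $k\le T$, take the matrix $W$ of Proposition 2 with gain $\eta_k$ and $\mathcal V=\operatorname{range}(M_J^\top M_{<t_0})$. This subspace has dimension at most $n$ and always contains $M_J^\top b_{t_0-1}$. Add the forms $2\|\xi_t\|^2$, $0\le t\le T$. There are at most $(T+2)^3/2$ forms in all.

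Apply (4) with $q=3\log(T+2)$. On a set $\mathcal G$ with $\mathcal D(\mathcal G)\ge1/2$, we obtain simultaneously
$$\xi_J^\top W\xi_J\le(1+\varepsilon)\eta_k\|M_J\|_F^2+\Lambda/2,\qquad2\|\xi_t\|^2\le\Lambda/2.$$
From now on, $w=\xi+v$ with $\xi\in\mathcal G$ and $v$ arbitrary.

*Step 3: one epoch.* An epoch at level $k$ consists of a possibly empty window $J$ of ordinary filter steps, followed by at most one switching step. Write $\Delta e$ for the change in the excess. On $J$, (8) gives
$$\|r_J\|^2+\eta_k\Delta e\le2\|v_J\|^2+\Lambda/2.$$
At a switching step, the left side of (6) is convex in $z_t$. It is at most $\|w_t\|^2$ both at $0$ and at $\tilde z_t$, hence also at $\theta\tilde z_t$. Thus
$$\|r_t\|^2+\eta_k\Delta e\le\|w_t\|^2\le2\|v_t\|^2+\Lambda/2.$$
Every epoch $E$ therefore satisfies
$$\|r_E\|^2+\eta_k\Delta e\le2\|v_E\|^2+\Lambda.\tag{10}$$

*Step 4: summing over epochs.* Let $U$ be the number of epochs that end with an upward move. Each has $\eta_k\Delta e=\Lambda/\varepsilon$. Summing (10) over these epochs alone gives
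$$U\Lambda\le\frac{2\varepsilon}{1-\varepsilon}\|v\|^2\le\frac83\varepsilon\|v\|^2.$$

Now consider the downward epochs, together with the final unfinished epoch if its level is positive. There are at most $U$ of them, and each has $\eta_k\Delta e\ge-(1+\varepsilon)\Lambda/\varepsilon$. An unfinished epoch at level zero has $\eta_0\Delta e\ge-\varepsilon D$. Hence $\sum\eta_k\Delta e\ge-U\Lambda-\varepsilon D$. There are at most $2U+1$ epochs, so (10) yields
$$\|r\|^2\le2\|v\|^2+(3U+1)\Lambda+\varepsilon D\le2(1+4\varepsilon)\|v\|^2+\Lambda+\varepsilon D.\tag{11}$$

*Step 5: conclusion.* By (9), $\|Mz\|\le(1+\varepsilon)\bar h-D/(2\bar h)$. Also $\sqrt{\varepsilon D}\le D/(2\bar h)+\varepsilon\bar h/2$ and $\sqrt\Lambda\le\varepsilon^2\bar h$. Combining these with (2) and (11) gives
$$\ell\le\big(1+\tfrac32\varepsilon+\varepsilon^2\big)\bar h+\lambda\|v\|,\qquad\lambda=\sqrt2(1+2\varepsilon).$$
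We have $\lambda<3<\sqrt{24/\varepsilon}\le\varepsilon^2\bar h$ and $2\varepsilon^2\le\varepsilon/2$. Proposition 1 completes the proof. ∎

**Remark 1 (Interpretation).** The controller does not use $\rho$. The proof uses only (1) and the order of $M$, so it covers time-varying plants and needs no stability margin. When $h\asymp\sqrt T$ and $\gamma\asymp1$, the error $\varepsilon$ is of order $(\log T/T)^{1/5}$. The constants are not optimized, and the hypothesis $\varepsilon\le1/4$ requires a long horizon.

**Remark 2 (PAC-Bayes certificates).** Take $\|N\|=\gamma$. The proof gives a pointwise majorant $\ell\le\beta+\lambda\operatorname{dist}(w,\mathcal G)$ with $\lambda\le\frac32\sqrt2\,\gamma$, whichever admissible $M$ is used. Under any Gaussian training law with covariance $\Sigma_w$, this majorant is $\lambda$-Lipschitz and $\lambda\|\Sigma_w\|^{1/2}$-sub-Gaussian. Theorem 2 of [1] thus applies to it, with both constants bounded independently of the learned map $M$.

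## IV. Arbitrary weights and lower bounds

### A. The LQG map

Let $\Pi_t$ be the orthogonal projection onto the complement of $\operatorname{range}[F_t\ \cdots\ F_{T-1}]$, with $\Pi_T=I$. Minimizing $\|M\|_F$ column by column gives $H_t=\Pi_tM_t$ for every $M\in\mathcal M$. In particular,
$$\|M\|_F^2=h^2+\|M-H\|_F^2.\tag{12}$$

**Proposition 3.** $\|H^\top H\|_F\le\sqrt2\,\gamma h$.

*Proof.* Take $N\in\mathcal M$ with $\|N\|=\gamma$. For $s\le t$ we have $\Pi_tH_s=H_s$, so $H_s^\top H_t=H_s^\top N_t$. The symmetric matrix $H^\top H$ thus agrees with $H^\top N$ on and above the block diagonal. Hence $\|H^\top H\|_F^2\le2\|H^\top N\|_F^2\le2h^2\gamma^2$. ∎

### B. A dimension-free certificate

The weights in [1] may couple different times, and then $H$ may have large order. The next result covers this case at the cost of a larger constant.

**Theorem 3 (Arbitrary weights).** There is a universal constant $C$ such that, for every plant, horizon and choice of weights, some $K\in\mathcal K$ satisfies
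$$R_\rho(K)\le h+C\gamma\big(\rho+\sqrt{\log(T+2)}\big)\qquad\text{for all }\rho\ge0.$$

*Proof.* Take $M=H$ and $\|N\|=\gamma$. Put
$$a=\|H^\top H\|_F,\qquad s_0=\sqrt{\log(10(T+1))},\qquad s_k=12^ks_0,\qquad\eta_k=s_k/a.$$

A *schedule of level $k$* divides $\{0,\dots,t\}$, for some $t\le T$, into consecutive, possibly empty, epochs $0,\dots,k$. In epoch $j$, the filter runs with gain $\eta_j$ from zero memory. This defines a matrix $G$, block diagonal over the epochs, with $z_{\le t}=Gw_{\le t}$. Put
$$\Psi=H_{\le t}G,\qquad X=\|\Psi w\|^2-\|\Psi\|_F^2,$$
where vectors are restricted to times up to $t$.

The controller starts in epoch $0$. At time $t$, it tentatively adds $t$ to its current epoch $k$ and accepts if $X\le180as_k$. Otherwise it opens epoch $k+1$ at time $t$ and tries again.

Fix a schedule of level $k$ and let $\Sigma=\Psi^\top\Psi$. By (7), and since $I-G=\eta_jLG$ on epoch $j$,
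$$\|\Psi\|_F\le h,\qquad\|\Sigma\|_F\le a,\qquad\|\Sigma\|\le\sum_j\eta_j^{-1}\le\frac{2a}{s_0},\qquad\|I-G\|_F^2\le\frac{s_k^2}2.$$
Let $W=\Sigma^2\big(\Sigma/2+(a/s_k)I\big)^{-1}$, so that $\operatorname{tr}W\le as_k$ and $\|W\|\le2\|\Sigma\|$. With $q=(k+1)s_0^2$, we have $q\le s_k^2$ and $\|\Sigma\|q\le2as_k$. By (3), and by (4) with $\varepsilon=1$, the bounds
$$\big|\|\Psi\xi\|^2-\|\Psi\|_F^2\big|\le6as_k,\qquad\xi^\top W\xi\le14as_k,\qquad\|(I-G)\xi\|\le2s_k$$
all hold with probability at least $1-4e^{-q}$. There are at most $(T+1)^{k+1}$ schedules of level $k$. The bounds therefore hold for all schedules on a set $\mathcal G$ of probability at least $1-4\sum_{k\ge0}10^{-k-1}>1/2$.

Let $w=\xi+v$ with $\xi\in\mathcal G$, and suppose $s_k\ge\|v\|$. Since
$$2|\xi^\top\Sigma v|\le\xi^\top W\xi+v^\top\big(\Sigma/2+(a/s_k)I\big)v,$$
every schedule of level $k$ satisfies
$$\big|X-\|\Psi v\|^2\big|\le\tfrac12\|\Psi v\|^2+21as_k.\tag{13}$$

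We claim that the controller never leaves such a level $k$. Let $\Psi'$ be the map of the accepted schedule just before epoch $k$ opened, with $\Psi'=0$ if there is none. It was accepted at a lower level, so its statistic is at most $15as_k$. Viewing it as a level-$k$ schedule with empty last epoch, (13) gives $\|\Psi'v\|^2\le72as_k$. By (7), any tentative schedule in epoch $k$ has
$$\|\Psi v\|\le\|\Psi'v\|+\|v\|/\sqrt{\eta_k}\le\sqrt{90as_k}.$$
Then (13) gives $X\le156as_k$, so the test passes.

Since $\mathcal G$ is nonempty, the controller is well defined for every $w$. Its final level obeys $s_k\le s_0+12\|v\|$, and
$$\ell\le\sqrt{h^2+180as_k}+\gamma(\|v\|+2s_k)\le h+\frac{90a}{h}s_k+\gamma(\|v\|+2s_k).$$
Propositions 3 and 1 finish the proof. ∎

### C. A lower bound for every controller

**Proposition 4.** Every $K\in\mathcal K$ satisfies
$$R_\rho(K)\ge h-3\sqrt{\gamma h}+\gamma\rho.$$
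If $K$ is linear with map $M$, then also $R_\rho(K)\ge\|M\|_F+(\rho-1)\|M\|$.

*Proof.* First let $\rho=0$. The Poincaré inequality gives $\mathbb E\|M\xi\|\ge\|M\|_F-\|M\|$, which settles the linear case.

For general $K$, write $y=H\xi+F\tilde u$ with $\tilde u$ causal. Put $\nu=\|H\|$ and $m=H^\top F\tilde u$. Since $H_t^\top F_k=0$ for $k\ge t$, the block $m_t$ depends only on $\xi_{<t}$. Integrating backwards in time shows that
$$Z=\exp\!\big(-m^\top\xi/\nu^2-\|m\|^2/(2\nu^4)\big)$$
has mean one. As $\|F\tilde u\|\ge\|m\|/\nu$,
$$\|y\|^2\ge\|H\xi\|^2-2\nu^2\log Z\ge\|H\xi\|^2-\nu^2Z.$$
Hence $\mathbb E\|y\|\ge\mathbb E\|H\xi\|-\nu\ge h-2\nu$. Proposition 3 gives $\nu^2\le\sqrt2\gamma h$, so $2\nu\le3\sqrt{\gamma h}$.

Next, suppose a unit vector $g$ satisfies $\ell(K,sg)\ge\lambda s-O(1)$ as $s\to\infty$. The law $(1-p)\mathcal D+p\,\delta_{sg}$, with $p=\rho/(s+\mathbb E\|\xi\|)$, lies in the ball. Letting $s\to\infty$ gives $R_\rho\ge R_0+\lambda\rho$.

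For linear $K$, take $\lambda=\|M\|$. In general, Arveson's distance formula [13] states that $\gamma=\max_t\|\Pi_tM^0_{\ge t}\|$. Choose a maximizing $t$ and a maximizing unit vector $g$ supported on times $\ge t$. Along $sg$, the inputs before time $t$ do not depend on $s$, and $\Pi_t$ annihilates the effect of the later inputs. So we may take $\lambda=\gamma$. ∎

## V. Analytical examples

Both examples below have stagewise weights, $h\asymp\sqrt T$ and $\gamma\asymp1$. For a class $\mathcal C$ of controllers, define the marginal price of robustness
$$\kappa(\mathcal C)=\liminf_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \frac{\inf_{K\in\mathcal C}R_{\delta\sqrt T}(K)-h}{\gamma\,\delta\sqrt T}.$$
If the class achieves $(1+o(1))(h+c\gamma\rho)$ at each radius, then $\kappa(\mathcal C)\le c$. By Proposition 4 and Theorem 2, $1\le\kappa(\mathcal K)\le\sqrt2$ for all such plants.

**Theorem 4 (Sharpness and necessity of nonlinearity).**

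1. For every $\alpha>1$, there is a scalar plant with $\kappa(\mathcal K)\ge\sqrt{1+\alpha^{-2}}$ and $\kappa(\mathcal K_{\rm lin})\ge1+\alpha^{-1}$.
2. For every $n\ge2$, there is a plant with $n$ states and $\kappa(\mathcal K_{\rm lin})\ge\frac14\log n$.

Letting $\alpha\downarrow1$ shows that $\sqrt2$ cannot be improved. For $\alpha<1+\sqrt2$, linear controllers are suboptimal by order $\sqrt T$ at radius $\delta\sqrt T$, for small $\delta$. This contrasts with their optimality in the type-2 problem [7].

Both linear bounds follow from one observation. Suppose that, for a fixed $l$ and all large $T$, at least $T/(2l)$ orthonormal vectors $g_i$ satisfy $\|Hg_i\|\ge\beta$. Then
$$\kappa(\mathcal K_{\rm lin})\ge\beta/\limsup_T\gamma.\tag{14}$$
To see this, fix $\beta'<\beta$, let $\rho=\delta\sqrt T\ge1$, and use Proposition 4. If $\|M\|\ge\beta'$, then $R_\rho\ge h+(\rho-1)\beta'$. Otherwise $\|(M-H)g_i\|\ge\beta-\beta'$ for every $i$. Then (12) gives $R_\rho\ge h+c_0\sqrt T$, with $c_0>0$ independent of $\delta$. For small $\delta$ the first bound is the smaller one, which proves (14).

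### A. Scalar unstable plant

Take
$$x_{t+1}=\alpha x_t+u_t+w_{t+1},\qquad\ell^2=\sum_{t<T}u_t^2+px_T^2,\qquad p=\alpha^2-1.$$
The feedback $u_t=-\alpha x_t$ shows that $\gamma\le\alpha$. The Riccati recursion has the constant solution $p$, and the LQG closed-loop pole is $1/\alpha$. Hence $S=H^\top H$ has entries $S_{st}=p\,\alpha^{-|s-t|}$, and
$$h^2=p(T+1),\qquad\|S\|\le(\alpha+1)^2,\qquad\|S\|_F/h\to\sqrt{\alpha^2+1}.$$
Normalized indicators of disjoint windows of length $l$ have $\|Hg_i\|\to\alpha+1$ as $l\to\infty$. So (14) gives the linear bound.

For general controllers, let the deployment disturbance be $w=(I+\theta S)\xi$, with $\theta=\delta\sqrt T/\|S\|_F=O(\delta)$. Its law satisfies $W_1\le W_2\le\delta\sqrt T$. For $M=H+U\in\mathcal M$, (12) gives
$$\begin{aligned}
\|M(I+\theta S)\|_F^2&\ge h^2+\|U\|_F^2+2\theta\operatorname{tr}(MSM^\top)\\
&\ge h^2+2\theta\|S\|_F^2+\|U\|_F^2+4\theta\operatorname{tr}(HSU^\top)\\
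&\ge h^2+2\theta\|S\|_F^2\,(1-2\theta\|S\|).
\end{aligned}$$
The last step completes the square and uses $\|HS\|_F^2\le\|S\|\|S\|_F^2$.

Write $w=\Gamma\zeta$, where $\Gamma$ is the lower triangular Cholesky factor of $(I+\theta S)^2$ and $\zeta\sim\mathcal D$. In terms of $\zeta$, the problem again has the form (1), with feasible maps $M\Gamma$ and optimal gain at most $\alpha\|\Gamma\|=O(1)$. The proof of Proposition 4 uses only this form. Applying it with radius zero gives, for every $K\in\mathcal K$,
$$R_{\delta\sqrt T}(K)\ge h+\delta\sqrt T\,\frac{\|S\|_F}{h}\,(1-O(\delta))-O(T^{1/4}).$$
This proves part 1. The same deployment law shows that $\sqrt2$ is optimal in Theorem 1.

### B. Delay line

Let $\epsilon=1/(10n)$, let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^n$, and let $\mathsf Z$ be the shift $\mathbf e_j\mapsto\mathbf e_{j+1}$, with $\mathsf Z\mathbf e_n=0$. Let $V$ have first column $(1,\frac12,\dots,\frac1n)^\top$ and remaining columns $\epsilon\mathbf e_j$, $j\ge2$. Take $A=V^{-1}\mathsf ZV$ and $B=V^{-1}\mathbf e_1$, with stage cost $(\mathbf e_n^\top Vx_t)^2+\epsilon^2u_t^2$.

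Write $\omega_t$ for the first coordinate of $w_t$, and let all signals vanish at negative times. The outputs are $\epsilon u_k$ and
$$\mathbf e_n^\top Vx_{k+n}=u_k+\sum_{j=1}^n\frac{\omega_{k+j}}j+\epsilon\sum_{j=2}^n(w_{k+j})_j,\qquad-n\le k\le T-n.$$
The disturbance $w_t$ enters only outputs with index $k<t$, while $u_k$ enters only outputs with index $k$. Hence $H=M^0$.

Let $\omega$ be the normalized indicator of a window of length $l$, with the other coordinates zero. Then $l-n+1$ outputs of $H$ equal $l^{-1/2}\sum_{j\le n}1/j$. For large $l$, we may therefore take $\beta=\log n$ in (14).

On the other hand, the causal input $u_k=-\sum_{j\le n}\omega_{k-j}/j$ turns the first two terms into a truncated convolution with symbol $2i\sum_{j\le n}\sin(j\vartheta)/j$. Its modulus is at most $2\int_0^\pi\frac{\sin s}{s}\,ds<3.71$ [14]. The terms containing $\epsilon$ add at most $2n\epsilon=0.2$ to the gain. Thus $\gamma\le4$, and (14) proves part 2. ∎

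## VI. Conclusion and Future Work

The compromise between nominal risk and Wasserstein penalty in [1] is largely a consequence of linearity. Over long horizons, nonlinear feedback keeps the LQG risk and pays at most $\sqrt2\,\gamma$ per unit of radius, and this constant is optimal. Linear feedback can pay an arbitrarily large multiple of $\gamma$.

Our type-1 risk bounds assume a white Gaussian center and full state observation. We have not determined whether $\sqrt2$ remains valid without the order assumption of Theorem 2, where Theorem 3 gives only a universal constant. Output feedback and the optimal rate for $\varepsilon$ are also open.
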